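\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\nn}{\mathbb N}
\newcommand{\rr}{\mathbb R}
\newcommand{\pp}{\mathbb P}
\newcommand{\rp}{\rr^{\pp}}
\newcommand{\ind}{\mathcal I}
\newcommand{\jnd}{\mathcal J}
\newcommand{\FS}{\mathcal{FS}}
\newcommand{\FR}{F^{\mathcal R}}
\newcommand{\ini}{\mathrm{in}}
\newcommand{\xin}{X^{\ini}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}

\title{A Short Convergence Proof for Sums-of-Squares Policy Iterations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
To bound the reachable values of a piecewise polynomial system, Adj\'e, Garoche and Magron designed a policy iteration that alternates Sums-of-Squares (SOS) programs and linear programs (LP). Given finitely many templates, a nonempty initial set and a finite post-fixpoint to start from, they proved that the iterates decrease to a post-fixpoint of the relaxed semantics. They also proved that this limit is a fixpoint if the SOS programs have optimal solutions at every iterate and at the limit.

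We give a shorter, self-contained proof of this theorem. The value of the relaxed semantics at the current iterate is a feasible point of the next LP, and an exchange of two infima then gives the fixpoint equation. Under the same standing assumptions, the argument does not need optimal solutions at the limit. An example shows that they may fail to exist there even though they exist at every iterate.
\end{abstract}

\section{Introduction}

Embedded controllers typically run one loop forever, and at each turn they choose an update of their state according to a few tests. To rule out overflows in such a program, one has to bound every value that the state can take. When tests and updates are polynomial, a convenient way to do so is to fix some polynomials, called \emph{templates}, and to search for upper bounds on them that the loop preserves.

Policy iteration improves such bounds step by step. Its user needs to know that every intermediate result is safe, that the results converge, and that the limit solves the semantic equation. For the version based on Sums-of-Squares (SOS) programming, these questions are the subject of the main theorem of Adj\'e, Garoche and Magron~\cite[Th.~5.1]{AGM}. This paper is about the proof of that theorem.

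\subsection*{Related Works}

Linear templates are developed in~\cite{SSM}. Policy iteration entered static analysis with~\cite{CGGMP}, and~\cite{GGTZ} evaluates policies by linear programming (LP). In~\cite{AGG}, the method is carried over to quadratic templates, with Lagrange multipliers as policies. Its convergence for finite families of templates is studied in~\cite{Adj14}. These are Min-policy methods, which descend from a safe bound. For the ascending Max-policy methods, see the recent paper~\cite{MS}.

The proof in~\cite{AGM} attaches an auxiliary map to each policy and reasons on its least fixpoint in a complete lattice. It rests on four propositions: the monotonicity of the relaxed semantics (Prop.~4.2), four properties of certain affine functions (Prop.~5.1), four properties of the auxiliary maps, including the passage from Tarski's least fixpoint to an LP (Prop.~5.2), and upper semicontinuity at the points where the SOS programs have optimal solutions (Prop.~5.3).

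The closest other proof that we know is due to Adj\'e~\cite[Th.~2]{Adj15}, for piecewise affine systems with piecewise quadratic templates. It already makes no assumption at the limit. It follows the same plan: least fixpoints of auxiliary maps, their reduction to LP quoted from~\cite{GGTZ}, then one inequality at the limit from monotonicity and the other from semicontinuity.

We borrow three ideas. Writing a Lagrangian relaxation as an infimum of affine functions comes from~\cite{AGG} and~\cite[Lemma~5]{Adj15}. Placing the image of an iterate between that iterate and the next one is standard: it is done in~\cite{AGM,Adj15} and by Bertsekas~\cite[proof of Prop.~3]{Ber}, who moreover passes to the limit for each fixed control before minimizing, as we do for each affine function. Finally, our argument that a polyhedron contains its coordinatewise infimum is the opening step of Tarski's proof~\cite{Tar}; see~\cite{CV} for the theory of such polyhedra.

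\subsection*{Contributions}

We prove all of~\cite[Th.~5.1]{AGM} in its own setting: finitely many templates, a nonempty initial set, a finite initial post-fixpoint, and optimization problems solved exactly. The proof consists of one change of variable, one proposition on the LP and one chain of equalities. It quotes no outside result.

The simplification comes from working on the LP itself. The image of the current iterate is a feasible point of this LP, and this fact gives at once the feasibility of the LP, the descent of the iterates and the estimate needed at the limit. The fixpoint equation then appears directly as an equality. The auxiliary maps, their fixpoints, the complete lattice, and the propositions on monotonicity and semicontinuity all drop out of the convergence argument. The auxiliary map is mentioned only in Remark~\ref{rem:lfp}, which checks that the two descriptions of the iterates given in~\cite{AGM} agree.

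As a by-product, the hypothesis of~\cite{AGM} that the SOS programs have optimal solutions at the limit is removed, as in the piecewise affine result of~\cite{Adj15}. We show that it does not follow from the other hypotheses.

\subsection*{Organization of the paper}

Section~\ref{sec:systems} describes the systems and their template invariants. Section~\ref{sec:relaxed} defines the relaxed semantics and performs the change of variable. Section~\ref{sec:policy} contains the algorithm and the convergence proof. Section~\ref{sec:example}, on which the proof does not depend, works out an example.

\section{Piecewise Polynomial Systems and Template Invariants}
\label{sec:systems}

Let $\ind$ be a finite set of labels. For each $i\in\ind\cup\{0,\ini\}$, where $0$ and $\ini$ are two further labels, a finite tuple $r^i$ of polynomials defines a set $X^i\subseteq\rr^d$ by conditions $r^i_j(x)\le0$ or $r^i_j(x)<0$. The cells $X^i$, $i\in\ind$, partition $\rr^d$, and each carries a polynomial map $T^i:\rr^d\to\rr^d$. The system evolves according to
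\[
x_0\in\xin,\qquad x_{k+1}=T^i(x_k)\quad\text{when } x_k\in X^0\cap X^i .
\]
As in~\cite{AGM}, the initial set $\xin$ is nonempty. Its compactness, also assumed there, will play no role.

Let $\pp$ be a finite set of polynomials of degree at most $2m$, the templates. Vectors indexed by $\pp$ are compared coordinatewise. A vector $w\in\rp$ represents the set
\[
w^\star=\{x\in\rr^d\mid p(x)\le w(p)\text{ for all }p\in\pp\}.
\]
This set is an \emph{inductive invariant} if it contains $\xin$ and each $T^i(w^\star\cap X^0\cap X^i)$. It then contains every reachable state.

\begin{example}[Running example]
\label{ex:running}
In the plane, take a single cell $X^1=\rr^2$, defined by no constraint, and
\[
\xin=\{x^2\le0,\ y\le0,\ -y\le0\},\qquad X^0=\{x^2-1\le0\},\qquad T^1(x,y)=(x-x^3,\,x).
\]
The templates are $q_1=x^2$ and $q_2=y$, with $m=1$.
\end{example}

\section{SOS-based Relaxed Semantics in Affine Form}
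\label{sec:relaxed}

\subsection{Relaxed semantics}

The definitions of this subsection are those of~\cite[Sec.~4.2]{AGM}. For $i\in\ind$, let $K_i$ be the set of polynomials
\[
\sigma-\langle\mu,r^i\rangle-\langle\gamma,r^0\rangle,
\]
where $\sigma$ and the entries of the tuples $\mu,\gamma$ are sums of squares, and where $\sigma$ and $\langle\mu,r^i\rangle+\langle\gamma,r^0\rangle$ have degree at most $2m\deg T^i$. Likewise, $K_\ini$ consists of the polynomials $\sigma-\langle\nu,r^\ini\rangle$, with $\sigma$ and the entries of $\nu$ sums of squares, and with both terms of degree at most $2m$. The elements of $K_i$ are nonnegative on $X^0\cap X^i$, and those of $K_\ini$ on $\xin$.

For $w\in\rp$, $i\in\ind$ and $p\in\pp$, define the extended real numbers
\begin{align}
\FR_i(w)(p)&=\inf\Big\{\eta\ \Big|\ \eta\in\rr,\ \lambda\in\rr_+^{\pp},\ \ \eta-p\circ T^i-\sum_{q\in\pp}\lambda(q)\big(w(q)-q\big)\in K_i\Big\},\label{eq:sos}\\
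b(p)&=\inf\{\eta\in\rr\mid \eta-p\in K_\ini\},\label{eq:init}\\
\FR(w)(p)&=\max\Big\{b(p),\ \max_{i\in\ind}\FR_i(w)(p)\Big\}.\notag
\end{align}
The map $\FR$ is the \emph{relaxed semantics}, and $b$ is the vector written ${\xin}^{\mathcal R}$ in~\cite{AGM}. We denote by $\FS$ the set of $w\in\rp$ at which the infimum~\eqref{eq:sos} is attained for all $i\in\ind$ and $p\in\pp$.

A vector $w$ with $\FR(w)\le w$ is called a \emph{post-fixpoint}. Evaluating the constraints of~\eqref{eq:sos} and~\eqref{eq:init} at a point shows that $p\circ T^i\le\FR_i(w)(p)$ on $w^\star\cap X^0\cap X^i$ and that $p\le b(p)$ on $\xin$. Hence post-fixpoints represent inductive invariants.

From now on, a post-fixpoint $w^0\in\rp$ is given; it is the input of the algorithm. Then $b$ is finite, since $p(x_0)\le b(p)\le w^0(p)$ for any $x_0\in\xin$.

\subsection{A change of variable}

Write $\lambda\cdot w=\sum_q\lambda(q)w(q)$. The substitution $\eta=c+\lambda\cdot w$ removes $w$ from the constraint of~\eqref{eq:sos}. Thus $\FR_i(w)(p)$ is the infimum of $a(w)$ over the functions $a$ in
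\[
A_{i,p}=\Big\{v\mapsto c+\lambda\cdot v\ \Big|\ c\in\rr,\ \lambda\in\rr_+^{\pp},\ \ c+\sum_{q\in\pp}\lambda(q)\,q-p\circ T^i\in K_i\Big\},
\]
and the optimal solutions of the two problems correspond to each other. To treat the initial set like the cells, put $\jnd=\ind\cup\{\ini\}$ and let $A_{\ini,p}$ consist of the constant function $b(p)$ alone. For all $v\in\rp$ and $p\in\pp$ we get
\begin{equation}
\label{eq:form}
\FR(v)(p)=\max_{i\in\jnd}\ \inf_{a\in A_{i,p}}a(v).
\end{equation}
The sets $A_{i,p}$ do not depend on $v$, and their elements are affine and nondecreasing. The proof uses nothing else about sums of squares.

\section{Policy Iteration over Polynomial Templates}
\label{sec:policy}

\subsection{Policies}

\begin{definition}[Policy]
A policy at $w\in\FS$ is a family $(a_{i,p})_{(i,p)\in\jnd\times\pp}$ in which $a_{i,p}$ minimizes $a(w)$ over $a\in A_{i,p}$.
\end{definition}

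For $i\in\ind$, this means that $a_{i,p}(v)=\FR_i(w)(p)+\lambda\cdot(v-w)$ for an optimal multiplier $\lambda$ of~\eqref{eq:sos}. This is the function called $\varphi^\lambda_{w,i,p}$ in~\cite{AGM}. The LP solved there for a given policy is therefore
\begin{equation}
\label{eq:lp}
\min_{v\in S}\ \sum_{p\in\pp}v(p),\qquad S=\big\{v\in\rp\ \big|\ a_{i,p}(v)\le v(p)\text{ for all }(i,p)\in\jnd\times\pp\big\}.
\end{equation}

\begin{proposition}[One step]
\label{prop:step}
Let $w\in\FS$ be a post-fixpoint. For any policy at $w$, Problem~\eqref{eq:lp} has a unique optimal solution $u$, and
\[
\FR(u)\le u\le\FR(w).
\]
\end{proposition}

\begin{proof}
The vector $z=\FR(w)$ is finite because $b\le z\le w$. By~\eqref{eq:form} and the choice of the policy, $z(p)=\max_i a_{i,p}(w)$. Hence
\[
a_{i,p}(z)\le a_{i,p}(w)\le z(p)\qquad\text{for all }i,p,
\]
that is, $z\in S$. The constraints with $i=\ini$ bound $S$ from below by $b$. So $u(p)=\inf_{v\in S}v(p)$ defines a finite vector $u\le z$.

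For every $v\in S$ we have $a_{i,p}(u)\le a_{i,p}(v)\le v(p)$, and the infimum over $v$ gives $a_{i,p}(u)\le u(p)$. Thus $u$ is the least element of $S$, and so the only minimizer of the sum of the coordinates. Finally, \eqref{eq:form} gives $\FR(u)(p)\le\max_i a_{i,p}(u)\le u(p)$.
\end{proof}

\subsection{Policy Iteration}

Figure~\ref{fig:algo} shows the algorithm of~\cite{AGM}. When it stops at step $k$, the sequence is extended by $w^l=w^k$ for $l\ge k$.

\begin{figure}[ht]
\centering
\fbox{\begin{minipage}{0.85\textwidth}
\textbf{Input:} a post-fixpoint $w^0\in\rp$ of $\FR$.

For $k=0,1,2,\dots$:
\begin{enumerate}
\item Solve the SOS programs~\eqref{eq:sos} at $w^k$.
\item If $\FR(w^k)=w^k$ or $w^k\notin\FS$, stop and return $w^k$.
\item Choose any policy at $w^k$, and let $w^{k+1}$ be the optimal solution of~\eqref{eq:lp}.
\end{enumerate}
\end{minipage}}
\caption{The policy iteration of Adj\'e, Garoche and Magron.}
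\label{fig:algo}
\end{figure}

\begin{theorem}[Convergence]
\label{th:main}
Let $\pp$ be finite, let $\xin$ be nonempty and let $w^0\in\rp$ satisfy $\FR(w^0)\le w^0$. Whatever policies are chosen, the algorithm of Figure~\ref{fig:algo} is well defined, and:
\begin{enumerate}
\item every $w^k$ is finite and satisfies $\FR(w^k)\le w^k$;
\item the sequence $(w^k)_{k\in\nn}$ is nonincreasing and has a limit $w^\infty\in\rp$;
\item $\FR(w^\infty)\le w^\infty$, with equality if $w^k\in\FS$ for all $k\in\nn$.
\end{enumerate}
\end{theorem}

This is~\cite[Th.~5.1]{AGM}, except that the equality is stated there under the additional hypothesis $w^\infty\in\FS$.

\begin{proof}
1 and 2. By Prop.~\ref{prop:step} and induction, each step $k$ at which the algorithm does not stop produces a finite post-fixpoint $w^{k+1}$ with
\begin{equation}
\label{eq:squeeze}
b\le w^{k+1}\le\FR(w^k)\le w^k .
\end{equation}
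After a stop, the sequence is constant. It is therefore nonincreasing and bounded below, so it converges.

3. If the algorithm stops at step $k$, then $w^\infty=w^k$ is a post-fixpoint, and the stopping rule makes it a fixpoint if $w^k\in\FS$. Otherwise~\eqref{eq:squeeze} holds for all $k$, so $\FR(w^k)$ tends to $w^\infty$. For each $p\in\pp$, Eq.~\eqref{eq:form} then gives
\begin{align*}
w^\infty(p)=\lim_{k\to\infty}\ \max_{i\in\jnd}\ \inf_{a\in A_{i,p}}a(w^k)
&=\max_{i\in\jnd}\ \inf_{k\in\nn}\ \inf_{a\in A_{i,p}}a(w^k)\\
&=\max_{i\in\jnd}\ \inf_{a\in A_{i,p}}a(w^\infty)=\FR(w^\infty)(p).
\end{align*}
The second equality holds because the maximum is taken over finitely many nonincreasing sequences, each of which tends to its infimum (possibly $-\infty$). The third exchanges the two infima and uses $\inf_k a(w^k)=a(w^\infty)$, which holds because $a$ is affine and nondecreasing.
\end{proof}

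\begin{remark}
\label{rem:lfp}
In~\cite{AGM}, the solution $u$ of~\eqref{eq:lp} is also described as the least fixpoint of the nondecreasing map $\Phi(v)(p)=\max_{i\in\jnd}a_{i,p}(v)$. The two descriptions agree, so Theorem~\ref{th:main} holds for either one. Indeed, $u$ is the least element of $S=\{v\in\rp\mid\Phi(v)\le v\}$. From $\Phi(u)\le u$ we get $\Phi(u)\in S$, hence $\Phi(u)=u$. Any fixpoint $v$ of $\Phi$, even with infinite entries (with $0\cdot\infty=0$), satisfies $v\ge b$. So $\min(u,v)$ is finite, and it lies in $S$ because $\Phi$ is nondecreasing. This forces $u\le v$.
\end{remark}

\section{The Running Example in Detail}
\label{sec:example}

We show on Example~\ref{ex:running} that all iterates can lie in $\FS$ while their limit does not. Vectors are written $(s,t)=(w(q_1),w(q_2))$. We have $b=(0,0)$, since $-q_1,-q_2\in K_\ini$ and both templates vanish on $\xin$. With $g(s)=s(1-s)^2$, the updates are $q_1\circ T^1=g(x^2)$ and $q_2\circ T^1=x$.

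\paragraph{The policies.}
The elements of $K_1$ are nonnegative on $[-1,1]\times\rr$. As $y$ is unconstrained, the functions of $A_{1,q_1}$ and $A_{1,q_2}$ do not depend on $t$. As functions of $s\in[0,1]$, they lie above $g(s)$ and $\sqrt s$ respectively. Conversely, for $0<s\le1/4$, the tangents at $s$ to these two curves belong to $A_{1,q_1}$ and $A_{1,q_2}$. Indeed, their slopes $g'(s)=(1-s)(1-3s)$ and $1/(2\sqrt s)$ are positive, and
\begin{align*}
g(s)+g'(s)(x^2-s)-g(x^2)&=(1-2s)(x^2-s)^2-(x^2-s)^2(x^2-1)\in K_1,\\
\frac{s+x^2}{2\sqrt s}-x&=\frac{(x-\sqrt s)^2}{2\sqrt s}\in K_1,
\end{align*}
the degree bound being $2m\deg T^1=6$. Hence, for $0<s\le1/4$ and any $t$, we have $(s,t)\in\FS$ and $\FR(s,t)=(g(s),\sqrt s)$. The policy is unique, because an affine function that lies above a differentiable curve and touches it at an interior point is its tangent there.

\paragraph{The iterates.}
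The vector $w^0=(1/4,1/2)$ is a post-fixpoint. Writing $w^k=(s_k,t_k)$ and solving~\eqref{eq:lp} with the two tangents at $s_k$, we find
\[
s_{k+1}=\frac{g(s_k)-s_kg'(s_k)}{1-g'(s_k)}=\frac{2s_k(1-s_k)}{4-3s_k},\qquad
t_{k+1}=\frac{s_k+s_{k+1}}{2\sqrt{s_k}} .
\]
So $0<s_{k+1}<s_k/2$ and $0<t_{k+1}<\sqrt{s_k}$. Every $w^k$ lies in $\FS$, and none is a fixpoint since $g(s_k)<s_k$. The algorithm never stops, and $w^\infty=(0,0)$.

\paragraph{The limit.}
Every function of $A_{1,q_2}$ is nonnegative at $w^\infty$, and the tangent at $s$ takes the value $\sqrt s/2$ there. Thus $\FR_1(w^\infty)(q_2)=0$. An optimal solution would provide a real $\lambda$ with $\lambda s\ge\sqrt s$ on $[0,1]$, which is impossible. Therefore $w^\infty\notin\FS$. The fixpoint assertion of~\cite[Th.~5.1]{AGM} does not apply to this run, whereas Theorem~\ref{th:main} gives $\FR(w^\infty)=w^\infty$.

\section{Conclusion}

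Started from a finite post-fixpoint, with finitely many templates and a nonempty initial set, SOS policy iteration converges to a post-fixpoint, and to a fixpoint whenever a policy exists at each iterate. Two facts account for this: $\FR(w^k)$ is feasible for the LP that defines $w^{k+1}$, and the family of SOS certificates does not depend on the current bounds.

The argument applies unchanged to any relaxation of the form~\eqref{eq:form} with a finite initial bound $b$, for instance when the sets $K_i$ are replaced by other families of nonnegativity certificates. Like the original theorem, it does not assert that the limit is the least fixpoint, and it does not account for the rounding errors of numerical solvers.

\end{document}
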